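# Safe Loads for Cross-Layer Rate Control in Multi-hop Wireless Networks with Random Access

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-layer rate control for a multi-hop Aloha network keeps the traffic on each link below the link's saturated throughput. In this paper, we ask what this constraint guarantees in the actual network, where a link with an empty queue is silent. We assume fixed attempt probabilities, open-loop Bernoulli sources, and fixed routes of at most $h$ hops. We prove that the largest fraction of the saturated throughput that is safe for every topology and every non-idling queueing discipline is $(\pi^2/4+o(1))/h$. The matching unstable example uses a time-dependent discipline. We then show that first-in-first-out (FIFO) queueing is within a constant factor of this worst case, even at the proportionally fair optimum. For every $\rho\in(0,1)$, we construct a (very large) FIFO network with routes of at most $20/\rho+13$ hops. It is transient when the attempt probabilities are optimal and each session sends only $\rho$ times its optimal rate.

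**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design

**General Terms:** Performance, Theory

**Keywords:** Cross-layer control, random access, stability, FIFO

## 1. INTRODUCTION

A rate controller is useful only if the network can deliver the rates it computes. Wang and Kar [1] showed how a multi-hop random access network can compute end-to-end proportionally fair rates, together with attempt probabilities that support them, by distributed convex optimization. Their capacity constraint compares the traffic on a link with its *saturated throughput*, the throughput it has when every queue is backlogged. The same constraint underlies later work, e.g., [2], [3].

A working network is not saturated, since relay queues run empty. This appears harmless, because a silent link can only raise the success probability of the others. For single-hop sessions this reasoning is correct, and is known as the dominant system argument [4]. For multi-hop sessions it is incomplete: a link that speeds up sends a burst to the next hop.

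Call the largest ratio of offered traffic to saturated throughput the *load*. We determine which loads are safe when routes have at most $h$ hops.

The first result covers all non-idling disciplines. Every network is stable at loads up to $\pi^2/(4(\sqrt h+2)^2)$, and for $h\ge20$ some network and discipline are unstable at a load of at most $\pi^2h/(4(h-2)^2)$. The worst-case threshold is therefore asymptotic to $\pi^2/(4h)$.

The second result shows that instability needs neither a contrived discipline nor badly chosen attempt probabilities. It occurs with FIFO queues, at the attempt probabilities that solve the problem of [1], and at load $O(1/h)$. The same network is stable if its empty links transmit dummy packets. Thus removing useless interference can destabilize a network, and no fixed safety margin makes the saturated model valid for all topologies.

The paper is organized as follows. Section 2 reviews related work, and Section 3 gives the model. General disciplines are treated in Section 4 and FIFO in Section 5. Section 6 compares the saturated and actual networks, and Section 7 concludes. The theorems are proved in the appendix.

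## 2. RELATED WORK

Kar *et al.* [5] found the proportionally fair attempt probabilities for single-hop sessions. For multi-hop sessions, Liu *et al.* [3] proved stability inside the saturated throughput region when the attempt probabilities follow per-session back-pressure. Bramson *et al.* [6] proved maximal stability of a queue-dependent scheduler for switched FIFO networks. In both works the link layer reacts to the queues. Here it runs at fixed parameters, as it does once the algorithms of [1] have converged.

Rybko and Stolyar [7] showed that a stochastic network can be unstable below its nominal capacity. Bramson [8] gave FIFO examples at arbitrarily low load, using mean service times that differ between classes. When each server has a fixed speed and treats all classes alike, FIFO is stable at every load below one [9]. With adversarial traffic, FIFO can be unstable at arbitrarily low load, whether the routes vary [10] or are permanent [11]. Adversarially varying capacities are studied in [12].

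Our FIFO example has identical packets and no adversary. Its pair of crossing routes is a two-link version of the cyclic gadget in [10]. Holding traffic at a slow server and then flushing it is a familiar worst-case device in network calculus [13], [14].

The best guarantees known to us that depend only on the hop count are asymptotic to $1/h$. Charny and Le Boudec [15] bound FIFO delays at loads below $1/(h-1)$. Lotker *et al.* [16] prove stability of all non-idling disciplines at loads up to $1/(h+1)$, even with adversarial routes. Bennett *et al.* [13] show that above $1/(h-1)$, delays can be made arbitrarily large by enlarging the network. Theorem 1 shows that each fixed network nevertheless remains stable up to a load about $\pi^2/4$ times higher, for large $h$. Network-specific spectral tests go back to Cruz [17] and are refined by Bouillard [14]. We use the fluid limit method of [7], [18].

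## 3. FORMULATION

### 3.1 System Model

As in [1], the network is a finite undirected hearing graph, and $K_j$ is the set of neighbors of node $j$. A link $l=(i,j)$ is a directed edge. Each session $s$ follows a fixed simple path, and $S(l)$ is the set of sessions using $l$.

Every link has an unlimited buffer. In each slot, node $i$ independently selects its outgoing link $l$ with probability $p_l$, and selects nothing with probability $1-P_i$, where $P_i$ is the sum of these $p_l$. It transmits if and only if the selected link has a packet. A transmission on $(i,j)$ succeeds if no other node of $K_j\cup\{j\}$ transmits. A successful packet moves to its next hop, and a failed one stays in its buffer.

Session $s$ injects a packet with probability $\lambda_s>0$ in each slot, independently of everything else. A *discipline* decides which packet in the buffer is sent. It may depend on the time, on the whole past, and on private randomness, but it cannot withhold a transmission. FIFO sends the packet that reached the link first, with any fixed rule for ties.

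### 3.2 Link Rate Expressions

The saturated throughput of $l=(i,j)$ is

$$c_l(\mathbf p)=p_l(1-P_j)\prod_{k\in K_j\setminus\{i\}}(1-P_k).\tag{1}$$

In any state, a nonempty link succeeds with probability between $c_l$ and $p_l$. Write $\lambda_l=\sum_{s\in S(l)}\lambda_s$. The load is $\rho=\max_l\lambda_l/c_l$.

### 3.3 Problem Statement

The rate control problem of [1] is

$$\mathbf P:\qquad\max_{\mathbf p,\mathbf y}\ \sum_s\log y_s\quad\text{s.t.}\quad\sum_{s\in S(l)}y_s\le c_l(\mathbf p)\ \ \forall l,\tag{2}$$

with $p_l\ge0$ and $P_i\le1$.

Let $|Q(t)|$ be the total backlog. The network is *stable* if $\limsup_{t}t^{-1}\sum_{t'<t}\mathbb E|Q(t')|<\infty$ from every initial state.

Let $\rho^*(h)$ be the supremum of the numbers $\rho$ such that every network with routes of at most $h$ hops and load at most $\rho$ is stable under every discipline. Define $\rho^*_{\rm FIFO}(h)$ in the same way for FIFO alone. If the constraint in $\mathbf P$ were sufficient, both would equal one.

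## 4. SAFE LOAD FOR GENERAL DISCIPLINES

### 4.1 Solution Approach

The *lag* of a session at hop $j$ is its backlog in the first $j$ hops, divided by its rate. Instability needs a loop: waiting builds up lag, the lag is released as a burst, and the burst makes other sessions wait.

Both halves of this loop are partial sums. Along a route, the lag is at most the sum of the increases at earlier hops. Within a busy period, a session waits only for the bursts served before its own. In mean square, each partial sum is controlled by Wirtinger's inequality [19],

$$\int_0^\Lambda\Big(\int_0^xf\Big)^2dx\le\Big(\frac{2\Lambda}{\pi}\Big)^2\int_0^\Lambda f^2.\tag{3}$$

The loop gain is then about $(2h/\pi)(2\rho/\pi)$. The difficulty is that bursts split and merge. We handle this by measuring each lag by the sum of the squares of its falls.

### 4.2 Stability Analysis

**THEOREM 1.** *If all routes have at most $h$ hops and*

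$$\rho\le\frac{\pi^2}{4(\sqrt h+2)^2},$$

*then the network is stable under every discipline.*

This bound exceeds $1/(h-1)$ for all $h\ge15$. The only property of Aloha used in the proof is that a nonempty link succeeds with probability at least $c_l$. The next theorem shows that the constant cannot be improved.

**THEOREM 2.** *For every $h\ge20$, there are a network with $h$-hop routes and load at most $\pi^2h/(4(h-2)^2)$, and a time-dependent discipline, such that from the empty state $\liminf_t|Q(t)|/t>0$ with positive probability. Consequently,*

$$\lim_{h\to\infty}h\,\rho^*(h)=\frac{\pi^2}{4}.$$

## 5. FIFO AT THE PROPORTIONALLY FAIR OPTIMUM

### 5.1 Solution Approach

A backlogged FIFO link cannot hold traffic back, because it works at rate $c_l$ or more. Two links can. Let some sessions cross link $u$ and then link $v$, while others cross $v$ and then $u$. If both links hold long queues of packets on their first crossing, each served packet joins the back of the other queue. For a while nothing leaves the pair, and fresh traffic accumulates.

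We arrange such pairs in a ring. Each pair is slowed by interference from a bank of *timer* links. When the timers run empty, the pair speeds up and flushes its contents into the next pair. The session that has been held longest then loads a later bank of timers. The backlog travels around the ring as a growing wave.

### 5.2 Network Construction

Fix $\rho\in(0,1)$, let $g=\lfloor4/\rho\rfloor+2$, and let $n$ be large. There are $g+3$ *blocks*, indexed cyclically by $j$. Block $j$ has $n$ copies of the nodes

$$u_j^-,\ u_j^+,\ v_j^-,\ v_j^+,\ \tau_j^-,\ \tau_j^+,\quad\text{and}\quad e_j^i\ \ (i=j-g,\dots,j).$$

In each copy, two routes start at every block $i$.

- Route $\beta_i$ visits $v_j^-,v_j^+,u_j^-,u_j^+$ for $j=i,\dots,i+g-1$.
- Route $\alpha_i$ visits $u_j^-,u_j^+,v_j^-,v_j^+,e_j^i$ for $j=i,\dots,i+g-1$, and then $e^i_{i+g}$. There it splits into $n$ branches of equal rate. Branch $k$ visits a private *feeder* node, and then $\tau^-_{i+g+1},\tau^+_{i+g+1}$ of copy $k$.

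The longest path has $5g+3\le20/\rho+13$ hops. The links are the consecutive pairs on these routes, and they are of three kinds.

- The *timers* of block $j$ are the links $(\tau_j^-,\tau_j^+)$.
- Its *controlled links* are $u_j=(u_j^-,u_j^+)$, $v_j=(v_j^-,v_j^+)$, the *limiters* $(v_j^+,e_j^i)$, and the *gate* $(e_{j-1}^{j-g},e_j^{j-g})$.
- All other links are *connectors*.

The endpoints of each link are neighbors. In addition, every $\tau_j^-$ is a neighbor of the receivers of all controlled links of block $j$, in all copies. Appendix D adds some one-hop sessions and some links that disturb nobody, so that the intended attempt probabilities solve $\mathbf P$.

### 5.3 Instability Analysis

**THEOREM 3.** *For every $\rho\in(0,1)$, there is a network with routes of at most $20/\rho+13$ hops such that $\mathbf P$ has a unique solution $(\mathbf p^*,\mathbf y^*)$, and the FIFO network with attempt probabilities $\mathbf p^*$ and rates $\lambda_s=\rho y_s^*$ is transient. Consequently, for $h\ge34$,*

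$$\frac{\pi^2}{4(\sqrt h+2)^2}\le\rho^*_{\rm FIFO}(h)\le\frac{20}{h-13}.$$

## 6. COMPARISON OF THE SATURATED AND ACTUAL NETWORKS

Suppose that empty links send dummy packets. Every nonempty link then succeeds with probability exactly $c_l$. The fluid limits under FIFO are those of a Kelly-type network, which drain at every load below one [9]. Hence dummy packets stabilize the network of Theorem 3, although in no state do they raise any success probability.

Per-session queueing also restores the whole region, by a standard argument. Let each link choose uniformly among the sessions present in its buffer, and order the sessions by increasing rate. Suppose that, in a fluid limit, all sessions before $s$ have drained. Wherever $s$ has fluid, it gets at least an equal share of the capacity left to $s$ and the later sessions. If $\rho<1$, this share exceeds $\lambda_s$, so $s$ drains hop by hop. Stability follows as at the end of Appendix B.

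The saturated model is therefore justified when the sessions at a link are isolated from one another, but not when they share a FIFO buffer.

## 7. CONCLUSIONS

For multi-hop Aloha with fixed attempt probabilities and open-loop sources, the load that is safe for all topologies and non-idling disciplines is asymptotically $\pi^2/(4h)$. Under FIFO it is still of order $1/h$, even at the proportionally fair attempt probabilities.

We have not determined the FIFO constant, which lies between $\pi^2/4$ and $20$. Our examples are very large, and they say nothing about typical topologies or about sources that react to congestion.

## 8. REFERENCES

[1] X. Wang, K. Kar, "Cross-Layer Rate Control for End-to-End Proportional Fairness in Wireless Networks with Random Access", *Proc. ACM MobiHoc*, 2005.

[2] J.-W. Lee, M. Chiang, A. R. Calderbank, "Jointly Optimal Congestion and Contention Control Based on Network Utility Maximization", *IEEE Communications Letters*, 2006.

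[3] J. Liu, A. L. Stolyar, M. Chiang, H. V. Poor, "Queue Back-Pressure Random Access in Multihop Wireless Networks: Optimality and Stability", *IEEE Trans. Information Theory*, 2009.

[4] R. Rao, A. Ephremides, "On the Stability of Interacting Queues in a Multiple-Access System", *IEEE Trans. Information Theory*, 1988.

[5] K. Kar, S. Sarkar, L. Tassiulas, "Achieving Proportional Fairness Using Local Information in Aloha Networks", *IEEE Trans. Automatic Control*, 2004.

[6] M. Bramson, B. D'Auria, N. Walton, "Proportional Switching in FIFO Networks", arXiv:1412.4390.

[7] A. N. Rybko, A. L. Stolyar, "Ergodicity of Stochastic Processes Describing the Operation of Open Queueing Networks", *Problems of Information Transmission*, 1992.

[8] M. Bramson, "Instability of FIFO Queueing Networks with Quick Service Times", *Annals of Applied Probability*, 1994.

[9] M. Bramson, "Convergence to Equilibria for Fluid Models of FIFO Queueing Networks", *Queueing Systems*, 1996.

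[10] R. Bhattacharjee, A. Goel, Z. Lotker, "Instability of FIFO at Arbitrarily Low Rates in the Adversarial Queueing Model", *SIAM J. Computing*, 2004.

[11] M. Andrews, "Instability of FIFO in the Permanent Sessions Model at Arbitrarily Small Network Loads", *ACM Trans. Algorithms*, 2009.

[12] D. Koukopoulos, M. Mavronicolas, P. Spirakis, "FIFO is Unstable at Arbitrarily Low Rates", ECCC Report TR03-016, 2003.

[13] J. Bennett, K. Benson, A. Charny, W. Courtney, J.-Y. Le Boudec, "Delay Jitter Bounds and Packet Scale Rate Guarantee for Expedited Forwarding", *IEEE/ACM Trans. Networking*, 2002.

[14] A. Bouillard, "Stability and Performance Guarantees in Networks with Cyclic Dependencies", arXiv:1810.02623.

[15] A. Charny, J.-Y. Le Boudec, "Delay Bounds in a Network with Aggregate Scheduling", *Proc. QofIS*, 2000.

[16] Z. Lotker, B. Patt-Shamir, A. Rosén, "New Stability Results for Adversarial Queuing", *SIAM J. Computing*, 2004.

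[17] R. L. Cruz, "A Calculus for Network Delay, Part II: Network Analysis", *IEEE Trans. Information Theory*, 1991.

[18] J. G. Dai, "On Positive Harris Recurrence of Multiclass Queueing Networks: A Unified Approach via Fluid Limit Models", *Annals of Applied Probability*, 1995.

[19] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, Cambridge University Press, 1952.

# APPENDIX

## A. FLUID LIMITS

From the number of injections of each session, and from its number of departures at each hop, subtract the sum of the corresponding one-slot conditional probabilities. The results are martingales with increments at most one. Let $\Omega_N$ be the event that all of them are bounded in absolute value by

$$E(t)=(t+N)^{2/3}\qquad\text{for all }t\ge0.$$

By Azuma's inequality and a union bound, $\Pr(\Omega_N)\to1$ as $N\to\infty$, uniformly in the initial state and the discipline.

Take paths in $\Omega_{N_k}$, times $t_k$, and scales $Z_k\to\infty$, with $t_k+N_k$ and $|Q(t_k)|$ both $O(Z_k)$. Restart the $k$th path at $t_k$, and divide time and packet counts by $Z_k$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz *fluid limit*. In it, session $s$ is injected at rate $\lambda_s$, and a nonempty link $l$ works at rate at least $c_l$. Statements about rates hold almost everywhere.

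## B. PROOF OF THEOREM 1

Fix a fluid limit on $[0,T]$. Constants $C$ depend on the network, but not on $T$ or on the limit.

Let $W_{s,j}$ be the lag of session $s$ at hop $j$, with $W_{s,0}=0$. The fluid of $s$ leaving hop $j$ during $[t,t']$ is

$$\lambda_s\,[\,t'-t+W_{s,j}(t)-W_{s,j}(t')\,].\tag{4}$$

In particular, a lag rises with slope at most one. Define

$$\Phi_{s,j}=\sup\Big(\sum_k\big(W_{s,j}(x_k)-W_{s,j}(y_k)\big)_+^2\Big)^{1/2},$$

over finite sequences $x_1\le y_1\le x_2\le y_2\le\cdots$ in $[0,T]$. This is finite because lags are Lipschitz.

A *busy period* of link $l$ is a component $B$ of the set of times in $[0,T]$ at which $l$ is nonempty. Let its endpoints be $u_B\le v_B$. If $l$ is hop $j$ of $s$, put

$$g_{s,B}=\max_{[u_B,v_B]}W_{s,j}-W_{s,j}(u_B),\qquad m_{s,B}=\big(W_{s,j}(u_B)-W_{s,j}(v_B)\big)_+.$$

Summing over the busy periods of $l$, put $G_{s,j}^2=\sum_Bg_{s,B}^2$ and $H_{s,j}^2=\sum_B|B|^2$. Let $q_{s,j}=W_{s,j}(0)-W_{s,j-1}(0)$. For any such array, write $\|X\|^2=\sum_s\lambda_s\sum_jX_{s,j}^2$.

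**LEMMA 1.** $\Phi_{s,j}^2\le(\Phi_{s,j-1}+G_{s,j}+q_{s,j})^2+H_{s,j}^2$.

PROOF. Omit the index $s$. Take intervals $[x_k,y_k]$ with positive falls $f_k=W_j(x_k)-W_j(y_k)$. Call a gap $[y_k,x_{k+1}]$ *internal* if it lies within one busy period, and call $(W_j(x_{k+1})-W_j(y_k))_+$ its *rise*. Let $R_B\le|B|$ be the total rise of the gaps within $B$.

Suppose that a gap within $B$ has rise $x$ and adjacent falls $f\le f'$. There are two cases.

- If $x\le f$, replace the two intervals by their hull. Since $(f+f'-x)^2=f^2+f'^2-x^2+2(f-x)(f'-x)$, the sum of squared falls drops by at most $x^2$. Also $R_B$ drops by $x$.
- If $x>f$, delete the interval with fall $f$. The sum drops by $f^2$. Also $R_B$ drops by at least $f$: either the gap ceases to be counted, or it merges with another gap within $B$ and their combined rise decreases by at least $f$.

No other $R_{B'}$ increases. Hence $\sum_kf_k^2-\sum_BR_B^2$ never decreases. After finitely many steps no gap is internal, and $\sum_kf_k^2$ has dropped by at most $H_j^2$.

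For the final family, let $u_k$ be the left endpoint of the busy period $B_k$ containing $x_k$. If there is none, let $u_k=x_k$ and read $g_{B_k}$ as zero. Since no gap is internal, the $B_k$ are distinct and the intervals $[u_k,y_k]$ do not overlap. Now $W_j\ge W_{j-1}$, with equality when the link is empty. Therefore

$$f_k\le W_{j-1}(u_k)-W_{j-1}(y_k)+g_{B_k},$$

with an extra term $q_j$ for at most one $k$, the one whose busy period starts at time zero. Minkowski's inequality completes the proof. □

**LEMMA 2.** *With $\theta=\rho/(1-\rho)$, we have $\|H\|\le\theta\|\Phi\|$ and $\|G\|\le\rho(2/\pi+\theta)\|\Phi\|$.*

PROOF. Fix a busy period $B$ of $l$, and write $|x|_l^2=\sum_{s\in S(l)}\lambda_sx_s^2$. By (4), $c_l|B|\le\sum_s\lambda_s(|B|+m_{s,B})$. The Cauchy–Schwarz inequality gives

$$\sqrt{\lambda_l}\,|B|\le\theta\,|m_{\cdot,B}|_l.\tag{5}$$

Let $t_s$ attain the maximum that defines $g_{s,B}$, so that $g_{s,B}\le t_s-u_B$. Order the sessions by $t_s$, breaking ties arbitrarily. By (4), session $s'$ sends at most $\lambda_{s'}|B|$ between $u_B$ and $t_{s'}$, and at most $\lambda_{s'}(|B|+m_{s',B})$ in all of $B$. Counting the work done between $u_B$ and $t_s$ gives

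$$c_l\,g_{s,B}\le\sum_{s'<s}\lambda_{s'}m_{s',B}+\lambda_l|B|.$$

Apply (3) to the step function on $[0,\lambda_l]$ that takes the values $m_{s,B}$ on consecutive intervals of lengths $\lambda_s$. Together with (5), this yields

$$|g_{\cdot,B}|_l\le\rho(2/\pi+\theta)\,|m_{\cdot,B}|_l.\tag{6}$$

Square (5) and (6), sum over $B$ and $l$, and use $\sum_Bm_{s,B}^2\le\Phi_{s,j}^2$. □

**Closing the loop.** By Lemma 1 and induction on $j$,

$$\Phi_{s,j}\le\sum_{i\le j}(G_{s,i}+q_{s,i})+\Big(\sum_{i\le j}H_{s,i}^2\Big)^{1/2}.$$

By (3) on $[0,h+1]$, taking partial sums of at most $h$ terms has Euclidean operator norm at most $2(h+1)/\pi$. Lemma 2 now gives $\|\Phi\|\le\Gamma\|\Phi\|+C|Q(0)|$, where

$$\Gamma=\frac{2(h+1)}\pi\rho\Big(\frac2\pi+\theta\Big)+\sqrt h\,\theta=\frac{4\theta}{\pi^2}\Big[(h+1)\Big(1+\big(\tfrac\pi2-1\big)\rho\Big)+\frac{\pi^2}4\sqrt h\Big].$$

The hypothesis implies $(h+1)\rho<\pi^2/4$ and $4\theta/\pi^2\le1/(h+4\sqrt h+1.5)$. So

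$$\Gamma\le\frac{h+2.5\sqrt h+2.5}{h+4\sqrt h+1.5}<1.$$

It follows that, for every $T$,

$$\sum_l\sum_B|B|^2\le C|Q(0)|^2.\tag{7}$$

**Fluid contraction.** If $t$ lies in a busy period $B$ of hop $j$, then $W_{s,j}(t)\le W_{s,j-1}(u_B)+|B|$, plus $q_{s,j}$ if $u_B=0$. Otherwise $W_{s,j}(t)=W_{s,j-1}(t)$. Iterating and using (7) gives $|Q(t)|\le C|Q(0)|$. By a time shift, $|Q(t')|\le C|Q(t)|$ for all $t'\ge t$.

Let $|Q(0)|\le1$ and $\varepsilon>0$. By (7), at most $C/\varepsilon^2$ busy periods are longer than $\varepsilon$, and all have bounded length. If $T=T(\varepsilon)$ is large, some interval $[t-h\varepsilon,t]\subset(0,T]$ meets none of the long ones. The same iteration bounds all lags at time $t$ by $h\varepsilon$. Taking $\varepsilon$ small, we obtain an integer $T$ with $|Q(T)|\le1/2$ in every such fluid limit.

**Stochastic stability.** Injections per slot are bounded. So by Appendix A there is $N_0$ such that, after any history with $|Q(t)|\le N$ and $N\ge N_0$, the conditional mean of $|Q(t+TN)|^2$ is at most $N^2/2$.

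Put $t_0=0$, $X_k=\max(|Q(t_k)|,N_0)$ and $t_{k+1}=t_k+TX_k$. Then $\mathbb EX_{k+1}^2\le\frac12\mathbb EX_k^2+N_0^2$, so $\mathbb EX_k^2$ is bounded. The sum of $|Q(t)|$ over $[t_k,t_{k+1})$ is at most $CX_k^2$, and $t_k\ge k$. Stability follows. □

## C. PROOF OF THEOREM 2

Every link will carry $h$ sessions, one at each position $j$ of a route. We call the session at position $j$ *class $j$*. The link holds class $j$ for a time $w_j$, by serving the bursts of higher classes first.

**The timetable.** Given $\mu>h$ and $w_1,\dots,w_{h-2}>0$, put $w_{h-1}=0$ and $A_j=\sum_{i<j}w_i$, so that $A_h=A_{h-1}$. Put

$$\ell_{h-1}=\frac{3A_h}{2\mu},\qquad\ell_j=\Big(1+\frac1{4h}\Big)\frac{A_{j+1}}{\mu-h+j}\quad(1\le j\le h-2).$$

We want $w_j=\ell_{j+1}+\dots+\ell_{h-1}$ for $1\le j\le h-2$. The right side is a positive matrix applied to $w$. It dominates $V^{\mathsf T}V/\mu$ entrywise, where $V$ is the partial-sum matrix of order $h-2$. The norm of $V$ is $1/(2\sin\frac{\pi}{4h-6})>2(h-2)/\pi$.

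The spectral radius of our matrix is continuous in $\mu$ and tends to zero as $\mu\to\infty$. By the Perron–Frobenius theorem, there is a positive solution $w$ for some $\mu\ge4(h-2)^2/\pi^2$. Since $h\ge20$, we have $\mu>6h$.

Set $w_0=w_1+\ell_1$, so that $\ell_j=w_{j-1}-w_j$ for every $j$. Then

$$A_{j+1}<(\mu-h+j)\ell_j,\qquad\ell_j<\ell_{h-1}<1.6A_h/\mu\qquad(1\le j\le h-2),\tag{8}$$

$$\mu w_{j-1}<\sum_{i=j}^h(A_i+w_{j-1})\qquad(2\le j\le h-2).\tag{9}$$

To verify (9), sum $\mu\ell_i\le A_i+w_i+(h-i)\ell_i+A_h/(4h)$ over $j\le i\le h-2$, and add $\mu\ell_{h-1}$. This gives $\mu w_{j-1}\le\sum_{i=j}^{h-2}A_i+\frac74A_h+(h-j)w_{j-1}$.

Inequalities (8) and (9) are strict and homogeneous in $w_0,\dots,w_{h-2}$. We may therefore take these to be integers, at least $2$. Only (8) and (9) are used below.

**The network.** Let $m=3(A_h+w_0)$. The nodes are the elements of $\mathbb Z_{h+1}^m$. For each unit vector $e_i$, $i\in\mathbb Z_m$, and each node $x$, there is a link $(x,x+e_i)$ of *type* $i$. Only the endpoints of a link are neighbors.

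For every node and every $i$, one session starts at that node, and its $j$th hop has type $i+A_j$. These $h$-hop paths are simple, and each link carries exactly one session at each position.

Give all links the same attempt probability $p$, so small that their common saturated throughput $c$ satisfies $p\le(1+\delta)c$. Give each session rate $c/\mu$, and use this as the unit of rate. The load is $h/\mu$, as required. A nonempty link works at a rate between $\mu$ and $(1+\delta)\mu$.

**The discipline.** *Tick* $k\ge0$ occurs at time $\lceil Nz^k\rceil$, where $z>1$. A link of type $i$ has a *window* from tick $k$ to tick $k+w_0$ whenever $k\equiv i\pmod m$. In this window, class $j\le h-1$ is *held* until tick $k+w_j$, is then *current* until its queue first empties, and is then *free*. Outside windows, all classes are free.

Free classes have top priority, and the link chooses uniformly among the nonempty ones. Next come current classes, then class $h$, and last the held classes.

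A session that meets a window at its first hop at tick $k$ meets one at hop $j$ at tick $k+A_j$. Call this sequence a *wave* of the session.

To start the process, we modify the windows with $k<m$: in them, a link stays silent if it has only held packets. Since a link can fail to attempt by chance, every finite history of the modified system is possible in the true one. The two systems obey the same rules after a fixed time. It therefore suffices to show linear growth for the modified system on $\Omega_N$.

**The induction.** Take $\delta$ and $z-1$ small, and then $N$ large. Any $2m$ consecutive ticks are then almost equally spaced, and their spacing is much larger than $E$. The strict inequalities absorb these discrepancies.

Measure local time $t$ in ticks from the start of a window. We show, by induction on the starting tick, that every window has two properties.

(a) A held class receives only $O(E)$ service.

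(b) The lag of class $j\le h-1$ is $O(E)$ from $t=w_{j-1}$ until the session's next wave. The lag of class $h$ is $O(E)$ by the start of its next wave.

A nonempty free class is served at rate at least $\mu/h>6$. So once its queue has emptied, its lag exceeds the largest subsequent lag at the previous hop by at most a fixed multiple of $E$. This handles the time before the first window, and it makes the constants in (b) depend only on the position.

*Proof of (b).* By induction, the lag upstream of class $j$, for $2\le j\le h-1$, is $O(E)$ from time $\ell_{j-1}<\ell_{h-1}$ on.

During $[0,\ell_{h-1}]$, class $h-1$ has top priority and is fed by a single link. Its queue is thus at most $\delta\mu t+O(E)$, and it empties between $\ell_{h-2}$ and $\ell_{h-1}$.

Now take $j=h-2,\dots,1$ in turn. At time $w_j\ge\ell_{h-1}$, the lag of class $j$ is at most $A_{j+1}+O(E)$. Each of the $h-1-j$ free classes takes unit rate, so this lag falls at rate at least $\mu-h+j$. By (8), the queue empties before $w_{j-1}$.

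Finally, class $h$ becomes free with lag at most $A_h+w_0+O(E)$. It drains in time by the choice of $m$.

*Proof of (a).* This holds by construction when $k<m$, so let $k\ge m$. It suffices to show that the link contains a packet that is not held.

By (a) and (b) upstream, class $h-1$ arrives at rate at least $\mu-1$ until its burst of about $A_h$ is delivered. Class $h$ receives such a burst through one further link, where it has top priority. So by time $t\le\ell_{h-1}$, these two classes have brought at least $1.8\min(\mu t,A_h)-O(E)$. By (8), this exceeds the possible service $(1+\delta)\mu t+O(E)$, except during the first $O(E)$ slots. The constant here involves only the constants in (b), so it does not grow with $k$.

For $w_j\le t\le w_{j-1}$ with $2\le j\le h-2$, classes $j,\dots,h$ are not held. By (a) and (b), they have brought $\sum_{i=j}^h(A_i+t)-O(E)$ since the window opened. This exceeds the possible service, by (9) and linearity in $t$.

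The induction is complete. At all large times, some session has been held at its first hop for at least one tick. Tick lengths are proportional to time, so the backlog grows linearly. □

## D. PROOF OF THEOREM 3

### D.1 The Wave Recursion

Let $\gamma=1/\rho$ and $\mu=2g\gamma$, and note that $g-1>4\gamma$. We describe the wave by $\xi=(a_1,\dots,a_g,T)$. Here $a_k$ is the content of a route that has been held in $k$ blocks, and $T$ is the current holding time. With $a_0=0$ and a parameter $\kappa>0$, define $\mathbf L\xi=\xi'$ by

$$a_{k+1}'=a_k+T\quad(0\le k<g),\qquad\kappa T'=a_g+T-\gamma T.\tag{10}$$

**LEMMA 3.** *There are $\kappa>2\gamma$ with $\rho\kappa/(1-\rho)$ rational, a number $z>1$, a vector $\xi^*$, and a compact ball $U$ about zero in a complementary hyperplane, with the following property. Call $Z(\xi^*+\zeta)$, for $Z>0$ and $\zeta\in U$, admissible of scale $Z$. Then every admissible $\xi$ of scale one satisfies*

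$$\sum_{k<g}a_k>\mu T,\qquad a_g>\gamma T,\qquad a_1>\tfrac12,\qquad\tfrac12<T<2,\tag{11}$$

*and $\mathbf L\xi$ is an interior point of the admissible set, of scale $z$.*

PROOF. In the variables $T$ and $a_k-a_{k-1}$, the map $\mathbf L$ is a companion matrix. Its eigenvalues solve

$$\kappa x^{g+1}+(\gamma-1)x^g-(x^{g-1}+\dots+1)=0.$$

At $\kappa_0=g+1-\gamma$, the left side factors as

$$(x-1)\,x^g\Big(\kappa_0+\sum_{k=1}^g(g+1-k)x^{-k}\Big).$$

By nonnegativity of the Fejér kernel, the sum has real part at least $-(g+1)/2$ on $|x|=1$. The minimum principle extends this to $|x|\ge1$. Since $\kappa_0>(g+1)/2$, the eigenvalue $1$ is simple and all others have modulus below one. Its eigenvector $(1,2,\dots,g,1)$ satisfies (11), because $g-1>4\gamma$.

Take $\kappa$ slightly below $\kappa_0$. The simple eigenvalue moves to some $z>1$, with a nearby eigenvector $\xi^*$. On the complementary invariant hyperplane, $\mathbf L$ is a contraction in a suitable norm. Let $U$ be a small ball in that norm. □

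### D.2 Attempt Probabilities

Put $\sigma=\kappa/(1-\rho)$. We will choose, in this order, a small $\varepsilon$, a large integer $r$, a large $n$, and a small $\eta$.

Each $\alpha$ and $\beta$ route of each copy will have optimal rate $y=r/n$, and hence injection rate $\lambda=\rho y$. Let $K=(1-\sigma\lambda)^{-n}$, which stays bounded as $n\to\infty$. The attempt probabilities are as follows.

| Link | Attempt probability |
|---|---|
| timer | $\sigma\lambda$ |
| $u_j$, $v_j$ | $(1+1/r)\,2gKy$ |
| limiter | $(1+1/r)Ky$ |
| gate | the value that gives $c_l=y$ |
| connector into a feeder | $Ry/n$ |
| connector out of a feeder | $R'y/n$ |
| other connector | $Ry$ |

Here $R$ and $R'$ are integers independent of $n$. No gate interferes with another gate, so the gate probabilities are well defined. All the probabilities are rational.

Every $P_i$ is $O(1/n)$, and for a feeder it is $O(1/n^2)$. Hence the interference factors in (1) multiply to $1-O(1/n)$, apart from two effects. A controlled link has a factor $1/K$ from its timers. A connector out of a feeder has a factor from the receivers of controlled links, which is bounded below independently of $n$ and $R'$.

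We can therefore choose $R$, then $R'$, so that for large $n$ every connector satisfies

$$(1-\rho)c_l>4gKy,\tag{12}$$

with $y/n$ in place of $y$ for connectors at a feeder. Also, for large $n$, a gate has $p_l\le(1+1/r)Ky$, and every $c_l$ is at least the total optimal rate of the routes on $l$.

### D.3 Optimality

For a transmitting node $i$, let $I_i$ be the set of links whose expression (1) contains the factor $1-P_i$. Give $i$ a weight $M_i$, and put $\omega_l=M_ip_l$ for its outgoing links. We need

$$\omega_i^\circ:=M_i(1-P_i)-\sum_{l\in I_i}\omega_l>0.\tag{13}$$

No timer belongs to any $I_i$. The links in $I_i$ have total attempt probability $O(1/n)$, with two exceptions. If $i$ is the receiver of a controlled link, there is a further $O(1)$ from links out of feeders. If $i$ is the transmitter of a timer, there is a further $O(1)$ from controlled links.

So take $M_i=1$ for feeders, a large integer for the other nodes that do not transmit on a timer, and a still larger integer for those that do. Then (13) holds for large $n$.

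For each transmitting node $i$, add a link between two new nodes, with its receiver adjacent to $i$. Give it attempt probability one and weight $\omega_i^\circ$. It has $c_l=1-P_i$ and interferes with nothing. Next, add one-hop *filler* routes so that the total rate on every link equals $c_l$. Gates need no filler.

Let $\pi_l=\omega_l/c_l$. Split each route or branch into identical sessions of rate $y_s=1/\sum_{l\in s}\pi_l$. After multiplying all weights by a suitable integer, the required numbers of sessions are integers.

Let $(\mathbf p',\mathbf y')$ be feasible for $\mathbf P$. Since $\sum_{l\in s}\pi_ly_s=1$ and $\sum_{s\in S(l)}y_s=c_l$, Jensen's inequality gives

$$\sum_s\log\frac{y_s'}{y_s}=\sum_l\omega_l\sum_{s\in S(l)}\frac{y_s}{c_l}\log\frac{y'_s}{y_s}\le\sum_l\omega_l\log\frac{c_l(\mathbf p')}{c_l(\mathbf p)}.$$

Expand the right side by (1). Each added link contributes $\omega_i^\circ\log p_l'\le0$. By (13), each original transmitting node contributes

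$$M_i\Big[\sum_{l\text{ out of }i}p_l\log\frac{p_l'}{p_l}+(1-P_i)\log\frac{1-P_i'}{1-P_i}\Big]\le0,$$

by Gibbs' inequality. Equality throughout forces $\mathbf p'=\mathbf p$ and then $\mathbf y'=\mathbf y$. Thus $(\mathbf p,\mathbf y)$ is the unique optimum.

From now on, each session injects at rate $\rho y_s$. We ignore the added links, and we divide all packet counts and rates by $\lambda$. Each $\alpha$ and $\beta$ route then has rate one, and the filler on a timer has rate $\rho\sigma-1$.

### D.4 Fluid Dynamics

Call a state *balanced* if the connectors are empty, the timers within each block have equal queues, and the packets of each $\alpha$ route that have not passed the gate are assigned cyclically to its $n$ branches.

**LEMMA 4.** *Fluid limits of paths that start from balanced states have the following properties.*

1. *Connectors are empty. The timers of a block have equal contents, and each receives the average output of the gates of the previous block.*
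2. *While the timers of a block are nonempty, they work at rate $\sigma$. Its links $u_j,v_j$ then work at rate at most $(1+1/r)\mu$, and its limiters and gates at rate at most $(1+1/r)\gamma$.*
3. *If the timers of a block work at rate $d$, its nonempty controlled links work at rate at least $r(\sigma-d)$.*

PROOF. Under FIFO, the packets of an $\alpha$ route pass the gate in order of injection. So on $\Omega_N$, the gate output is divided equally among the branches, up to $O(E)$. By (12), a nonempty connector is served faster than it can be fed, fillers included. Hence each connector holds $O(E)$ packets.

The arrival counts at two timers of a block therefore differ by $O(E)$. A timer never suffers a collision. Going back to the last time the longer queue was empty, or to time zero, shows that the two queues differ by $O(E)$. This proves 1, and 2 follows from the table.

If $b$ of the $n$ timers are nonempty, a nonempty controlled link succeeds with probability at least $c_l(1-\sigma\lambda)^{-(n-b)}\ge y(n-b)\sigma\lambda$. In our units this is $r(\sigma-\sigma b/n)$, while $\sigma b/n$ is the mean timer rate. The inequality is linear, so it passes to the limit. This proves 3. □

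Call the output of a block *tame* if, in each copy, every $\alpha$ route leaves for the next block at rate at most $2\gamma$, and every $\beta$ route at rate at most $2\mu$. A block with nonempty timers has tame output. So does an empty block with tame input.

**LEMMA 5.** *Let $r$ be large, and suppose the input of a block is tame. Then the block empties within a time proportional to its content, and stays empty. If its timers start empty, they stay empty, and each copy empties within $6/r$ times its content.*

PROOF. A timer is fed at rate at most $\rho\sigma-1+2\gamma\le\sigma-1$. So the timers drain and stay empty, with $d\le\sigma-1$. From then on, nonempty controlled links work at rate at least $r$.

In one copy, weight each unit of fluid by the number of controlled links it must still cross in the block, which is at most three. Arrivals raise the total at a rate bounded independently of $r$ and $n$. Service lowers it at rate at least $r$ while it is positive. For large $r$, it thus falls at rate at least $r/2$. □

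### D.5 One Step of the Wave

Let $\xi$ be admissible of scale $Z$. The network is in *configuration* $(j,\xi)$ if the following hold.

- **(C1)** The mean content of the timers of block $j$ is $\kappa T$.
- **(C2)** In each copy and for $1\le k<g$, the amounts of $\alpha_{j-k}$ in $u_j$ and of $\beta_{j-k}$ in $v_j$ are within $3k\varepsilon Z$ of $a_k$. The content of the gate is within $3g\varepsilon Z$ of $a_g$.
- **(C3)** In each copy, the remaining content of the controlled links of block $j$ is at most $\varepsilon Z$.
- **(C4)** The timers and controlled links of all other blocks hold at most $\eta Z$ in total.

Fix $z_1\in(1,z)$.

**LEMMA 6.** *The parameters can be chosen so that the following holds. A fluid limit that starts in a configuration $(j,\xi)$ of scale one is, at some time $t_2\in(0,3)$, in a configuration $(j+1,\xi')$. Here $\xi'$ is interior and has scale above $z_1$, and (C2)–(C4) hold strictly. The total content exceeds $1/4$ on $[0,t_2]$.*

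PROOF. Choose $\varepsilon$ so that $g^2\varepsilon$ is much smaller than the margins in Lemma 3. Write $o(1)$ for quantities that become uniformly small when $r$ is large and then, with $n$ fixed, $\eta$ is small.

*Holding.* Let $t_1\ge\kappa T/\sigma$ be the time at which the timers of block $j$ empty. Until then, the output of block $j$ is tame. All rates are bounded, so applying Lemma 5 successively to blocks $j+1,j+2,\dots,j-1$ shows that they are empty from a time $O(\eta)$ until $t_1$.

During that interval, every route enters block $j$ at rate one. Its timers then drain at rate $\sigma-\rho\sigma=\kappa$, so $t_1=T+o(1)$.

Up to time $t_1$, each of $u_j$ and $v_j$ serves at most $\mu T+o(1)$. By (11) and (C2), this is less than its initial content. Under FIFO, it therefore serves only fluid that it held at time zero. So any fluid of $\alpha_{j-k}$ or $\beta_{j-k}$, $0\le k<g$, that leaves the block was counted in (C3). At time $t_1$, the amount of each of these routes in the block is

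$$a_k+T\pm\big((3k+1)\varepsilon+o(1)\big).\tag{14}$$

By (11), each gate stays nonempty, and it works at rate $\gamma+o(1)$. Its content at $t_1$ is

$$a_g+T-\gamma T\pm\big(3g\varepsilon+o(1)\big),\tag{15}$$

which exceeds $1/4$.

*Flushing.* At $t_1$, the timers of block $j$ and the routes feeding them hold no fluid. So each of these timers serves at most $\rho\sigma x$ during $[t_1,t_1+x]$. By Lemma 4(3), each gate of block $j$ sends at least $\min(r\kappa x,1/4)$ in that time. The timers of block $j+1$ serve at most $\sigma x$. For large $r$, they are therefore nonempty for all $0<x<1/(4\sigma)$.

On this interval the output of block $j+1$ is tame. Hence blocks $j+2,\dots,j-1$ stay empty, and the input of block $j$ is tame. By Lemma 5, block $j$ is empty at a time $t_2=t_1+o(1)$.

Block $j+1$ was empty at $t_1$. Its controlled links serve only $o(1)$ during $[t_1,t_2]$, because its timers are nonempty. So, up to $o(1)$, each continuing route in (14) now lies in its first controlled link of block $j+1$. For $\alpha_{j-g+1}$ that link is the gate, while $\beta_{j-g+1}$ has left the network. The timers of block $j+1$ hold the average of (15), and all other content of that block is $o(1)$ per copy.

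Define $a_k'$ by (10), and let $\kappa T'$ be the actual timer content. Then $\xi'$ differs from $\mathbf L\xi$ by at most $3g\varepsilon+o(1)$, so it is interior and has scale above $z_1$. Since $3k+1<3(k+1)$, condition (C2) holds strictly, as do (C3) and (C4). Finally, route $\alpha_{j-1}$ keeps at least $a_1-4\varepsilon-o(1)>1/4$ in the network throughout. □

### D.6 Transience

Let $b=\min(1,(z_1-1)/3)$. For all large $N$, every path in $\Omega_N$ from a balanced state has the following property. If at time $t$ it is in a configuration of scale $Z\ge b(t+N)$, then at some later time $t'\le t+3Z$ it is in a configuration of scale $Z'\ge z_1Z$, and the network does not empty in between.

Indeed, a sequence of counterexamples with $N\to\infty$ would have a fluid limit starting in a configuration of scale one. The conclusions of Lemma 6 are strict, so they transfer to all but finitely many paths of the convergent subsequence, after adjusting $T'$ to the actual timer content. This is a contradiction.

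Since $Z'\ge Z+3bZ\ge b(t'+N)$, the step can be repeated forever. Thus, from a balanced configuration of large scale $N$, the network never empties on $\Omega_N$, an event of positive probability.

Such a state, with $\xi$ a multiple of $\xi^*$, is reachable from the empty state. Inject its packets one at a time, and move each through empty links to its place while all other links refrain from attempting. Conversely, the empty state is reachable from every state, since $\lambda_s<1$ and $c_l>0$. The FIFO chain is therefore irreducible on the states reachable from the empty state, and it is transient.

Only finitely many states have a given backlog, so $|Q(t)|\to\infty$ almost surely and the network is not stable. Taking $\rho=20/(h-13)$ gives the upper bound on $\rho^*_{\rm FIFO}(h)$, and Theorem 1 gives the lower bound. □
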